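# A Short Proof of the Universality of AdaGrad Stepsizes: Inexact Oracle, Acceleration and Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodomanov, Jiang and Stich proved convergence rates for four methods with AdaGrad stepsizes: SGD, SVRG and their accelerated versions. The problem is convex and composite, its domain has a known diameter, its main part is approximately smooth, and the oracle's variance is either bounded or approximately smooth (the latter for SVRG). We derive all these rates from one inequality with a three-step proof. The argument needs no virtual stepsize, no separate analysis of acceleration and no recursion over epochs. For both stepsize rules proposed by those authors, every constant we obtain is at most the original one. We also remove an additional assumption from their theorem on SVRG, which answers a question they raised.

**Keywords:** convex optimization, stochastic optimization, AdaGrad, universal methods, inexact oracle, acceleration, variance reduction, SVRG

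## 1 Introduction

**Motivation.** AdaGrad [5, 10] computes its stepsizes from the observed gradients. Levy, Yurtsever and Cevher [8] showed that such stepsizes adapt to both smoothness and noise. Later work treated composite objectives [7], Hölder smoothness under noise [12], and variance reduction [4, 9].

Rodomanov, Jiang and Stich [11] brought these directions together for the inexact oracle of Devolder, Glineur and Nesterov [3]. They proved six theorems about four methods: UniSgd, UniFastSgd, UniSvrg and UniFastSvrg. Their analysis compares the actual stepsize, at every iteration, with a virtual one. This produces a truncated error term, which is then carried through the analysis of each method. The proofs occupy five appendices.

To our knowledge, that has been the only proof covering all four methods. Bojović, Salzo and Pontil [2] recently gave a different analysis of a block-wise version of the basic method with unbiased subgradients. Wang and Yurtsever [14] gave a simplified analysis for a different stepsize, with logarithmic factors in the stochastic rates.

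**Contributions.** Our approach is to sum over the whole run before using any information about smoothness or noise. The stepsizes then disappear and leave a single square root, which is cancelled by Bregman terms already present in the sum.

1. In Section 3, we write the four methods as one scheme and state one inequality for it (Theorem 3.1). An SVRG method is treated as a single run of this scheme.
2. In Sections 4–6, we obtain the six theorems of [11] by bounding the total variance and substituting. Our theorems carry the numbers of their counterparts.
3. In Section 6, a midpoint argument shows that Assumption 6.1 of [11] is not needed for UniSvrg.

Table 1.1 lists the rates. The proofs are in Appendices A–D and use no result of [11]. Appendix E, which the other proofs do not need, covers the axiomatic class of stepsize rules in [11].

Several ingredients are borrowed. The bound by $2M_TD^2$ in the first step of our proof comes from [12, Sections 4.2–4.3]. Absorbing the AdaGrad square root into the quantity being estimated appears in [8]. Negative Bregman terms are used to cancel gradient differences in [7, 15], and a Bregman term is also retained in [2]. Charging the variance to Bregman terms follows [11]. Our contribution is to combine these ideas in one statement that covers every case, together with Lemma 6.1.

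**Table 1.1.** Expected function residual after $N$ iterations or $t$ epochs, up to absolute constants, under Assumptions 2.1 and 2.2. A query to $\bar g$ costs $n$ queries to $\hat g$. For UniFastSvrg, the epoch length is $\Theta(n)$ and $t\ge t_0$, where $t_0$ is of order $\log\log n$.

| Method | Rate | Cost | Assumption | Theorem |
|---|---|---|---|---|
| UniSgd | $\frac{L_fD^2}{N}+\frac{\sigma D}{\sqrt N}+\delta_f$ | $N$ | 4.1 | 4.2 |
| UniSgd | $\frac{(L_f+L_{\hat g})D^2}{N}+\frac{\sigma_*D}{\sqrt N}+\delta_f+\delta_{\hat g}$ | $N$ | 5.1 | 5.2 |
| UniFastSgd | $\frac{L_fD^2}{N^2}+\frac{\sigma D}{\sqrt N}+N\delta_f$ | $N$ | 4.1 | 4.3 |
| UniFastSgd | $\frac{L_fD^2}{N^2}+\frac{L_{\hat g}D^2}{N}+\frac{\sigma_*D}{\sqrt N}+N\delta_f+\delta_{\hat g}$ | $N$ | 5.1 | 5.3 |
| UniSvrg | $\frac{(L_f+L_{\hat g})D^2}{2^t}+\delta_f+\delta_{\hat g}$ | $2^t+nt$ | 5.1 | 6.2 |
| UniFastSvrg | $\frac{(L_f+L_{\hat g})D^2}{n(t-t_0+1)^2}+t(\delta_f+\delta_{\hat g})$ | $nt$ | 5.1 | 6.3 |

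The summary table of [11] prints $2^t+n\log t$ for the cost of UniSvrg. We read this as a misprint: the method computes one full gradient per epoch, in agreement with Theorem 6.2 there.

## 2 Preliminaries

**Notation.** Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. For $M\ge0$, let $\operatorname{Prox}_\psi(v,g,M)$ be a measurably chosen minimizer of $\langle g,u\rangle+\psi(u)+\frac M2\|u-v\|^2$ over $u$. We write $[\tau]_+:=\max\{\tau,0\}$.

**Problem Formulation.** We minimize $F:=f+\psi$, where $f\colon\mathbb R^d\to\mathbb R$ is convex and $\psi$ is proper, closed and convex. We fix a minimizer $x^*$ and denote the residual by
$$\Phi(x):=F(x)-F(x^*).$$
The next two assumptions are in force throughout.

**Assumption 2.1.** There are $L_f,\delta_f\ge0$ and maps $\bar f,\bar g$ such that, for all $x,y\in\mathbb R^d$,
$$0\le\beta(x,y):=f(y)-\bar f(x)-\langle\bar g(x),y-x\rangle\le\tfrac{L_f}2\|y-x\|^2+\delta_f .$$

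**Assumption 2.2.** The diameter of $\operatorname{dom}\psi$ is at most a known constant $D>0$.

A stochastic oracle $\hat g$ answers a query $x$ with $g(x,\xi)$, where $\xi$ is a fresh sample and $\mathbb E_\xi[g(x,\xi)]=\bar g(x)$. In terms of its error $e(x,\xi):=g(x,\xi)-\bar g(x)$, we define
$$\operatorname{Var}_{\hat g}(x):=\mathbb E_\xi\|e(x,\xi)\|_*^2,\qquad \operatorname{Var}_{\hat g}(x,y):=\mathbb E_\xi\|e(x,\xi)-e(y,\xi)\|_*^2 .$$

## 3 Main Scheme and Stepsize Update Rules

At step $k$, the scheme uses the following data:

- nonrandom weights $a_k>0$, $A_k\ge0$ and $A_k^+:=A_k+a_k$;
- an anchor $z_k$, which is either a nonrandom point of $\operatorname{dom}\psi$ or an average of some of $x_0,\dots,x_k$;
- an oracle $\hat g_k$, possibly depending on the past, which is unbiased for $\bar g$ and whose variance $\operatorname{Var}_k(\cdot)$ is bounded on $\operatorname{dom}\psi$ by a nonrandom constant.

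**Algorithm 3.1.** Start from $v_0=x_0\in\operatorname{dom}\psi$ and $M_0=0$. For $k=0,\dots,T-1$:

1. Set $y_k=(A_kz_k+a_kv_k)/A_k^+$, and let $g_k$ be an answer of $\hat g_k$ at $y_k$.
2. Set $v_{k+1}=\operatorname{Prox}_\psi(v_k,g_k,M_k/a_k)$.
3. Set $x_{k+1}=(A_kz_k+a_kv_{k+1})/A_k^+$, and let $g_k^+$ be a fresh answer of $\hat g_k$ at $x_{k+1}$.
4. Compute $M_{k+1}\ge M_k$ from $d_k:=a_k(g_k^+-g_k)$ and $s_k:=v_{k+1}-v_k$.

In line 4 we allow either the AdaGrad rule
$$M_{k+1}^2=M_k^2+\|d_k\|_*^2/D^2\tag{3.1}$$
or the balance rule of [12],
$$(M_{k+1}-M_k)D^2=\big[\langle d_k,s_k\rangle-\tfrac12M_{k+1}\|s_k\|^2\big]_+ .\tag{3.2}$$
The results of Sections 3–6 hold for both.

If the weights, the anchor and the oracle are those of the previous step, then $y_k=x_k$ and we reuse $g_k:=g_{k-1}^+$. Otherwise $g_k$ is fresh. In both cases the sample behind $g_k$ is independent of $(v_k,z_k,\hat g_k)$. It need not be independent of $M_k$.

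The first two methods of [11] take $\hat g_k=\hat g$ and $T=N\ge1$:

- **UniSgd** has $a_k=1$, $A_k=0$, $z_k=x_0$, and returns $\bar x_N:=\frac1N\sum_{k=1}^Nx_k$.
- **UniFastSgd** has $a_k=\frac{k+1}2$, $A_k=\frac{k(k+1)}4$, $z_k=x_k$, and returns $x_N$.

With each run we associate four sums over $0\le k<T$:
$$\begin{aligned}
R&:=\sum\mathbb E\big[A_k^+\Phi(x_{k+1})-A_k\Phi(z_k)\big],\\
S&:=\sum\mathbb E\big[a_k\beta(y_k,x^*)+A_k\beta(y_k,z_k)+A_k^+\beta(x_{k+1},y_k)\big],\\
V&:=\sum a_k^2\,\mathbb E\big[\operatorname{Var}_k(y_k)+\operatorname{Var}_k(x_{k+1})\big],\\
W&:=\sum A_k^+ .
\end{aligned}$$
We want to bound $R$. The next theorem says that any part of the total variance $V$ dominated by the Bregman sum $S$ acts as additional smoothness (see Appendix B for the proof).

**Theorem 3.1.** *Run Algorithm 3.1 under Assumptions 2.1 and 2.2, with $a_k^2\le A_k^+$ for all $k$. If*
$$V\le K(S+\varepsilon)+Q\tag{3.3}$$
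*for some numbers $K,\varepsilon,Q\ge0$, then*
$$R\le(4L_f+2K)D^2+2D\sqrt{2Q}+\varepsilon+3\delta_fW.\tag{3.4}$$

The condition $a_k^2\le A_k^+$ holds for all four methods, so each rate reduces to checking (3.3).

## 4 Uniformly Bounded Variance

The simplest case is $K=\varepsilon=0$. The proofs for this section and the next are in Appendix C.

**Assumption 4.1.** $\sigma^2:=\sup_{x\in\operatorname{dom}\psi}\operatorname{Var}_{\hat g}(x)$ is finite.

**Theorem 4.2.** *Under Assumptions 2.1, 2.2 and 4.1, UniSgd satisfies*
$$\mathbb E\,\Phi(\bar x_N)\le\frac{4L_fD^2}N+\frac{4\sigma D}{\sqrt N}+3\delta_f .$$

**Theorem 4.3.** *Under the same assumptions, UniFastSgd satisfies*
$$\mathbb E\,\Phi(x_N)\le\frac{16L_fD^2}{N(N+1)}+\frac{8\sigma D}{\sqrt{3N}}+(N+2)\delta_f .$$

For comparison, the bound for UniSgd with rule (3.1) in [11] has the constants $8$, $2\sqrt{10}$, $6$ in place of our $4$, $4$, $3$.

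## 5 Implicit Variance Reduction

The following assumption, introduced in [11], lets us move most of the variance into the term $KS$.

**Assumption 5.1.** There are $L_{\hat g},\delta_{\hat g}\ge0$ such that $\operatorname{Var}_{\hat g}(x,y)\le2L_{\hat g}[\beta(x,y)+\delta_{\hat g}]$ for all $x,y\in\mathbb R^d$.

**Theorem 5.2.** *Under Assumptions 2.1, 2.2 and 5.1, with $\sigma_*^2:=\operatorname{Var}_{\hat g}(x^*)<\infty$, UniSgd satisfies*
$$\mathbb E\,\Phi(\bar x_N)\le\frac{(4L_f+24L_{\hat g})D^2}N+\frac{4\sqrt3\,\sigma_*D}{\sqrt N}+3\delta_f+\frac43\delta_{\hat g}.$$

**Theorem 5.3.** *Under the same assumptions, UniFastSgd satisfies*
$$\mathbb E\,\Phi(x_N)\le\frac{16L_fD^2}{N(N+1)}+\frac{48L_{\hat g}D^2}{N+1}+\frac{8\sigma_*D}{\sqrt N}+(N+2)\delta_f+\frac43\delta_{\hat g}.$$

The methods are the same as in Section 4. When both variance assumptions hold, the smaller of the two bounds therefore applies.

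## 6 Explicit Variance Reduction with SVRG

Suppose now that $\bar g$ can also be evaluated. The SVRG oracle [6] with center $\tilde x$ returns $g(x,\xi)-g(\tilde x,\xi)+\bar g(\tilde x)$. It is unbiased, and its variance at $x$ is $\operatorname{Var}_{\hat g}(x,\tilde x)$. Under Assumption 5.1, this variance is bounded uniformly over $x,\tilde x\in\operatorname{dom}\psi$.

We divide a run of Algorithm 3.1 into epochs $j=1,\dots,t$. Epoch $j$ uses the SVRG oracle with center $\tilde x_{j-1}$, and $\tilde x_j$ is the average of the points $x_{k+1}$ produced during that epoch. The sequences $v_k$ and $M_k$ continue across epochs. The remaining two methods of [11], which are modeled on [1] and [13], are as follows.

- **UniSvrg** has $\tilde x_0=x_0$, $a_k=1$, $A_k=0$, $z_k=x_0$. Epoch $j$ has $2^j$ steps.
- **UniFastSvrg** has $\tilde x_0=\operatorname{Prox}_\psi(x_0,\bar g(x_0),0)$ and epochs of $N\ge1$ steps. Let $\alpha_0=1/N$ and $\alpha_j=\alpha_{j-1}+\sqrt{\alpha_{j-1}}$. In epoch $j$, it takes $A_k=\alpha_{j-1}$, $a_k=\sqrt{\alpha_{j-1}}$, $z_k=\tilde x_{j-1}$.

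Both methods make $O(t)$ queries to $\bar g$. They make $O(2^t)$ and $O(Nt)$ queries to $\hat g$, respectively.

For UniSvrg we must bound $\operatorname{Var}_{\hat g}(x,x^*)$ by the residual. With an inexact oracle this is not immediate, since $-\bar g(x^*)$ need not be a subgradient of $\psi$ at $x^*$. Assumption 6.1 of [11] supplies a second variance inequality for this purpose, and its authors ask whether it can be dropped. It can: at the midpoint of $x$ and $x^*$, the linear terms of the two Bregman distances cancel. The proofs for this section are in Appendix D.

**Lemma 6.1.** *Under Assumptions 2.1 and 5.1, every $x\in\operatorname{dom}\psi$ satisfies*
$$\operatorname{Var}_{\hat g}(x,x^*)\le4L_{\hat g}\big[\Phi(x)+2\delta_f+2\delta_{\hat g}\big].$$

**Theorem 6.2.** *Under Assumptions 2.1, 2.2 and 5.1, UniSvrg satisfies, for all $t\ge1$,*
$$\mathbb E\,\Phi(\tilde x_t)\le\frac{(\frac{17}4L_f+96L_{\hat g})D^2}{2^t}+8\delta_f+\frac83\delta_{\hat g}.$$

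**Theorem 6.3.** *Let $t_0$ be the least nonnegative integer with $N\le9^{2^{t_0}}$. Under Assumptions 2.1, 2.2 and 5.1, UniFastSvrg satisfies, for all $t\ge t_0$,*
$$\mathbb E\,\Phi(\tilde x_t)\le\frac{9(\frac92L_f+12L_{\hat g})D^2}{N(t-t_0+1)^2}+(3t+1)\delta_f+\frac53t\delta_{\hat g}.$$

For $N\ge9$ we have $t_0=\lceil\log_2\log_3N\rceil-1$, which is the value in [11].

## References

[1] Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. *ICML*, 2016.

[2] M. Bojović, S. Salzo, and M. Pontil. AdaGrad-Diff: a corrected version of the adaptive gradient algorithm for composite optimization. arXiv:2602.13112, 2026.

[3] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[4] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, and S. Lacoste-Julien. SVRG meets AdaGrad: painless variance reduction. *Machine Learning*, 111:4359–4409, 2022.

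[5] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

[6] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[7] P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.

[8] K. Y. Levy, A. Yurtsever, and V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.

[9] Z. Liu, T. D. Nguyen, A. Ene, and H. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. *ICML*, 2022.

[10] H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

[11] A. Rodomanov, X. Jiang, and S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024. Numbering refers to the version of June 10, 2024.

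[12] A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, and V. Cevher. Universal gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

[13] C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

[14] Z. Wang and A. Yurtsever. Universal adaptive proximal gradient methods via gradient mapping accumulation. arXiv:2605.05944, 2026.

[15] Y.-H. Yan, P. Zhao, and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. *NeurIPS*, 2024.

## A Auxiliary Results

We use three standard facts. First, by the definition of $\beta$,
$$\langle\bar g(x),x-y\rangle=f(x)-f(y)+\beta(x,y)-\beta(x,x),\qquad0\le\beta(x,x)\le\delta_f .\tag{A.1}$$

Second,
$$\|\bar g(x)-\bar g(y)\|_*^2\le2L_f[\beta(x,y)+\delta_f].\tag{A.2}$$
Indeed, for every $u$,
$$\langle\bar g(x)-\bar g(y),u\rangle=\beta(x,y)+\beta(y,y+u)-\beta(y,y)-\beta(x,y+u)\le\beta(x,y)+\delta_f+\tfrac{L_f}2\|u\|^2,$$
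and (A.2) follows by optimizing over $u$.

Third, the function minimized by $v_+=\operatorname{Prox}_\psi(v,g,M)$ is $M$-strongly convex. Hence
$$\langle g,v_+-x^*\rangle+\psi(v_+)-\psi(x^*)\le\tfrac M2\big(\|v-x^*\|^2-\|v_+-x^*\|^2-\|v_+-v\|^2\big).\tag{A.3}$$

All expectations below are finite. On $\operatorname{dom}\psi$, the functions $f$, $\beta$ and, by (A.2), $\bar g$ are bounded, and $\psi$ is bounded below. So the oracle's answers and the $M_k$ are square integrable. Then $\psi(v_k)$ is integrable by (A.3), and $\psi(x_k)$, $\psi(z_k)$ are integrable by convexity.

## B Proof of Theorem 3.1

We bound the sum of
$$\ell_k:=a_k\big[\langle g_k,v_k-x^*\rangle+\langle g_k^+,s_k\rangle+\psi(v_{k+1})-\psi(x^*)\big]$$
from above and from below. In $\ell_k$, each stochastic gradient is paired with a vector fixed before that gradient was drawn.

**Step 1: upper bound on every trajectory.** Put $p_k:=\langle d_k,s_k\rangle-\frac12M_{k+1}\|s_k\|^2$. Both stepsize rules satisfy
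$$p_k\le(M_{k+1}-M_k)D^2,\qquad(M_{k+1}^2-M_k^2)D^2\le\|d_k\|_*^2 .\tag{B.1}$$
Each rule gives one of these inequalities by definition. The other follows from $2M_{k+1}p_k\le\|d_k\|_*^2$ and $M_{k+1}^2-M_k^2\le2M_{k+1}(M_{k+1}-M_k)$. (If $M_{k+1}=0$ under (3.1), then $d_k=0$ and $p_k=0$.)

Let $r_k:=\|v_k-x^*\|$. Multiply (A.3) by $a_k$, add $\langle d_k,s_k\rangle$, and use $r_{k+1},\|s_k\|\le D$:
$$\begin{aligned}
\ell_k&\le\tfrac{M_k}2\big(r_k^2-r_{k+1}^2-\|s_k\|^2\big)+\langle d_k,s_k\rangle\\
&\le\tfrac{M_k}2r_k^2-\tfrac{M_{k+1}}2r_{k+1}^2+p_k+(M_{k+1}-M_k)D^2 .
\end{aligned}$$
Summing, and using $M_0=0$ and (B.1), we get
$$\sum\ell_k\le\sum\big[p_k+(M_{k+1}-M_k)D^2\big]\le2M_TD^2\le2D\Big(\sum\|d_k\|_*^2\Big)^{1/2}.\tag{B.2}$$

**Step 2: lower bound in expectation.** By unbiasedness, replacing $g_k$ with $\bar g(y_k)$ and $g_k^+$ with $\bar g(x_{k+1})$ does not change $\mathbb E\,\ell_k$. The definitions of $y_k$ and $x_{k+1}$, and the convexity of $\psi$, give
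$$\begin{gathered}
a_k(v_k-x^*)=a_k(y_k-x^*)+A_k(y_k-z_k),\qquad a_ks_k=A_k^+(x_{k+1}-y_k),\\
a_k\psi(v_{k+1})\ge A_k^+\psi(x_{k+1})-A_k\psi(z_k).
\end{gathered}$$
Apply (A.1) to the pairs $(y_k,x^*)$, $(y_k,z_k)$, $(x_{k+1},y_k)$, with weights $a_k$, $A_k$, $A_k^+$. The values $f(y_k)$ cancel, and summing over $k$ yields
$$R+S\le\sum\mathbb E\big[\ell_k+A_k^+\beta(y_k,y_k)+A_k^+\beta(x_{k+1},x_{k+1})\big]\le\sum\mathbb E\,\ell_k+2\delta_fW.\tag{B.3}$$

**Step 3: cancellation.** The error of $g_k^+$ has mean zero given $x_{k+1}$, $g_k$ and $\hat g_k$. Therefore
$$\begin{aligned}
\mathbb E\|g_k^+-g_k\|_*^2&=\mathbb E\big[\operatorname{Var}_k(x_{k+1})+\|\bar g(x_{k+1})-g_k\|_*^2\big]\\
&\le\mathbb E\big[\operatorname{Var}_k(x_{k+1})+2\operatorname{Var}_k(y_k)+2\|\bar g(x_{k+1})-\bar g(y_k)\|_*^2\big].
\end{aligned}$$
Let $X:=S+\varepsilon+\delta_fW$. By (A.2), the condition $a_k^2\le A_k^+$, and (3.3),
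$$\sum\mathbb E\|d_k\|_*^2\le4L_f(S+\delta_fW)+2V\le(4L_f+2K)X+2Q .$$
Now combine (B.2), (B.3) and Jensen's inequality:
$$\begin{aligned}
R+S&\le2D\sqrt{(4L_f+2K)X}+2D\sqrt{2Q}+2\delta_fW\\
&\le(4L_f+2K)D^2+X+2D\sqrt{2Q}+2\delta_fW .
\end{aligned}$$
Subtracting $S$ gives (3.4). ∎

## C Proofs for Sections 4 and 5

Let $\Lambda:=\sum a_k$ and $\bar a:=\max a_k$. For both methods, $\Lambda\,\mathbb E\,\Phi(\text{output})\le R$. For UniSgd this is the convexity of $\Phi$. For UniFastSgd, $R$ telescopes because $A_k^+=A_{k+1}$ and $A_0=0$. The weights satisfy:

| Method | $\Lambda$ | $\bar a$ | $\sum a_k^2$ | $W$ |
|---|---|---|---|---|
| UniSgd | $N$ | $1$ | $N$ | $N$ |
| UniFastSgd | $\frac{N(N+1)}4$ | $\frac N2$ | $\frac{N(N+1)(2N+1)}{24}\le\frac{4\Lambda^2}{3N}$ | $\frac{N+2}3\Lambda$ |

*Proof of Theorems 4.2 and 4.3.* Apply Theorem 3.1 with $K=\varepsilon=0$ and $Q=2\sigma^2\sum a_k^2$, and divide by $\Lambda$. ∎

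Now let Assumption 5.1 hold, and let $\hat g_k$ be either $\hat g$ or an SVRG oracle. In both cases, the errors of $\hat g_k$ at $x$ and $y$ for the same $\xi$ differ by $e(x,\xi)-e(y,\xi)$. So, for all $x,y$, we have $\operatorname{Var}_k(x)\le2\operatorname{Var}_k(y)+4L_{\hat g}[\beta(x,y)+\delta_{\hat g}]$. In particular, the variance is bounded on $\operatorname{dom}\psi$ if it is finite at $x^*$. Using this inequality twice,
$$\operatorname{Var}_k(y_k)+\operatorname{Var}_k(x_{k+1})\le3\operatorname{Var}_k(y_k)+4L_{\hat g}\big[\beta(x_{k+1},y_k)+\delta_{\hat g}\big]\tag{C.1}$$
$$\le6\operatorname{Var}_k(x^*)+12L_{\hat g}\big[\beta(y_k,x^*)+\beta(x_{k+1},y_k)+\tfrac43\delta_{\hat g}\big].$$
Multiply by $a_k^2$ and sum. Since $a_k\le\bar a$ and $a_k\le A_k^+$,
$$V\le12L_{\hat g}\bar a\big(S+\tfrac43\delta_{\hat g}\Lambda\big)+6\sum a_k^2\,\mathbb E\operatorname{Var}_k(x^*).\tag{C.2}$$

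*Proof of Theorems 5.2 and 5.3.* By (C.2), Theorem 3.1 applies with $K=12L_{\hat g}\bar a$, $\varepsilon=\frac43\delta_{\hat g}\Lambda$ and $Q=6\sigma_*^2\sum a_k^2$. Divide by $\Lambda$. ∎

## D Proofs for Section 6

*Proof of Lemma 6.1.* Let $m:=\frac12(x+x^*)$. By Assumption 5.1,
$$\operatorname{Var}_{\hat g}(x,x^*)\le2\operatorname{Var}_{\hat g}(m,x)+2\operatorname{Var}_{\hat g}(m,x^*)\le4L_{\hat g}\big[\beta(m,x)+\beta(m,x^*)+2\delta_{\hat g}\big].$$
The linear terms cancel. By (A.1), the convexity of $\psi$, and $F(m)\ge F(x^*)$,
$$\begin{aligned}
\beta(m,x)+\beta(m,x^*)&\le f(x)+f(x^*)-2f(m)+2\delta_f\\
&\le F(x)+F(x^*)-2F(m)+2\delta_f\le\Phi(x)+2\delta_f .\qquad∎
\end{aligned}$$

Below we write $\phi_j:=\mathbb E\,\Phi(\tilde x_j)$.

*Proof of Theorem 6.2.* Here $\bar a=1$ and $\Lambda=W=T=2^{t+1}-2$. Let $P:=\sum_{j=1}^{t-1}2^j\phi_j$. By convexity, $R\ge2^t\phi_t+P$.

In epoch $j$ we have $\operatorname{Var}_k(x^*)=\operatorname{Var}_{\hat g}(\tilde x_{j-1},x^*)$. For $j=1$, this is at most $L_{\hat g}(L_fD^2+2\delta_f+2\delta_{\hat g})$ by Assumptions 2.1 and 5.1. For $j\ge2$, we use Lemma 6.1. Together,
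$$\sum_k\mathbb E\operatorname{Var}_k(x^*)\le8L_{\hat g}\big[P+\tfrac14L_fD^2+(\delta_f+\delta_{\hat g})T\big].$$
By (C.2), condition (3.3) then holds with
$$K=48L_{\hat g},\qquad\varepsilon=P+\tfrac14L_fD^2+\big(\delta_f+\tfrac43\delta_{\hat g}\big)T,\qquad Q=0 .$$
The term $P$ appears on both sides of (3.4) and cancels, leaving
$$2^t\phi_t\le\big(\tfrac{17}4L_f+96L_{\hat g}\big)D^2+\big(4\delta_f+\tfrac43\delta_{\hat g}\big)T .$$
Divide by $2^t$ and use $T\le2^{t+1}$. ∎

*Proof of Theorem 6.3.* The oracle is centered at the anchor, so $\operatorname{Var}_k(y_k)\le2L_{\hat g}[\beta(y_k,z_k)+\delta_{\hat g}]$. Since $a_k^2=A_k\le A_k^+$, inequality (C.1) gives (3.3) with
$$K=6L_{\hat g},\qquad\varepsilon=\tfrac53\delta_{\hat g}W,\qquad Q=0 .$$
By convexity, $R\ge N\sum_{j=1}^t(\alpha_j\phi_j-\alpha_{j-1}\phi_{j-1})=N\alpha_t\phi_t-\phi_0$. Also $W\le Nt\alpha_t$. Hence
$$\phi_t\le\frac{\phi_0+(4L_f+12L_{\hat g})D^2}{N\alpha_t}+t\big(3\delta_f+\tfrac53\delta_{\hat g}\big).$$

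The point $\tilde x_0$ minimizes $F-\beta(x_0,\cdot)$, so $\phi_0\le\beta(x_0,\tilde x_0)\le\frac12L_fD^2+\delta_f$. Since $N\alpha_t\ge1$, it remains to show that $\alpha_t\ge\frac19(t-t_0+1)^2$ for $t\ge t_0$.

From $\alpha_j\ge\sqrt{\alpha_{j-1}}$ we get $\alpha_{t_0}\ge N^{-2^{-t_0}}\ge\frac19$. Whenever $\alpha_j\ge\frac19$, we have $\alpha_{j+1}=\alpha_j+\sqrt{\alpha_j}\ge(\sqrt{\alpha_j}+\frac13)^2$. The claim follows by induction. ∎

## E Axiomatic Stepsize Rules

The theorems of [11] are phrased for any nondecreasing rule that satisfies, with constants $c_1,\dots,c_4>0$ and for every $\bar M>c_2L_f$,
$$\begin{aligned}
&\mathbb E\Big[\beta(x,x_+)+\beta(x_+,x)+\langle\bar g(x)-g_x,x_+-x\rangle-\tfrac{M_+}2\|x_+-x\|^2+(M_+-M)\Omega\Big]\\
&\quad\le\frac{c_1\,\mathbb E[\operatorname{Var}(x)+\operatorname{Var}(x_+)]}{\bar M-c_2L_f}+c_3\delta_f+c_4\Omega\,\mathbb E\big[\min\{M_+,\bar M\}-M\big]_+ .
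\end{aligned}\tag{E.1}$$
At step $k$, the rule is called with $(x,x_+,g_x)=(y_k,x_{k+1},g_k)$, $(M,M_+)=(M_k,M_{k+1})/\theta_k$ and $\Omega=\theta_kD^2/A_k^+$, where $\theta_k:=a_k^2/A_k^+\le1$. Rules (3.1) and (3.2) are the two examples given there. We check that our argument covers this formulation too, assuming that the $M_k$ are integrable.

Fix $h>0$, put $H:=c_2L_f+c_1h$, take $\bar M=H/\theta_k$, and multiply (E.1) by $A_k^+$. By (A.1) and unbiasedness, the left-hand side becomes
$$\mathbb E\big[p_k+(M_{k+1}-M_k)D^2+A_k^+\beta(y_k,y_k)+A_k^+\beta(x_{k+1},x_{k+1})\big].$$
The sum of these terms is at least $R+S$, by the first inequalities in (B.2) and (B.3), which use only $M_{k+1}\ge M_k$. On the right-hand side, $[\min\{M_{k+1},H\}-M_k]_+=\min\{M_{k+1},H\}-\min\{M_k,H\}$ telescopes. Thus
$$R+S\le V/h+c_3\delta_fW+c_4HD^2 .$$
Take $h=K+\eta$, apply (3.3), and optimize over $\eta>0$:
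$$R\le(c_2c_4L_f+c_1c_4K)D^2+2D\sqrt{c_1c_4Q}+\varepsilon+c_3\delta_fW .$$

This is (3.4) with $(c_2c_4,c_1c_4,c_3)$ in place of $(4,2,3)$. The substitutions of Appendices C and D now give Theorems 4.2, 4.3, 5.2, 5.3 and 6.3 of [11] with their stated constants. For UniSvrg they give, without Assumption 6.1 of [11],
$$\phi_t\le\frac{[(c_2c_4+\frac14)L_f+48c_1c_4L_{\hat g}]D^2}{2^t}+2(c_3+1)\delta_f+\frac83\delta_{\hat g}.$$

That assumption reads $\operatorname{Var}_{\hat g}(x,y)\le4L_{\hat g}[f(y)-f(x)-\langle s,y-x\rangle+2\delta_{\hat g}]$ for all $x,y$ and $s\in\partial f(x)$. If it is imposed, then taking $x=x^*$ and $s\in\partial f(x^*)\cap(-\partial\psi(x^*))$ gives Lemma 6.1 without the term $2\delta_f$. In the proof of Theorem 6.2, the term $\delta_fT$ in $\varepsilon$ then shrinks to $\frac12\delta_f$, which comes from the first epoch. The coefficient of $\delta_f$ in the last display becomes at most $2\max\{c_3,1\}$, as in [11].
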